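\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\tw}{\widetilde{w}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Critical growth of the noise coefficient]
{Critical Growth of the Noise Coefficient for Null Controllability of
Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the boundedness of $a$ can be relaxed in the null
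controllability of $dy=\Delta y\,dt+\chi_Gu\,dt+a(t)y\,dw$, where $G$ has
positive measure and the control may act at all times. Null controllability
with square integrable state and control, and the observability inequality
for the backward equation, hold if
$|a(t)|\le M\exp(\nu\max_{s\le t}|w(s)|)$ with $\nu$ small, even though the
uncontrolled solution may have infinite second moment. For $a=e^{\nu w}$,
however, no square integrable control keeps the state square integrable if
the initial datum is nonzero at distance more than $1/\nu$ from $G$. It also
suffices that $\sup_t|a(t)|$ have an exponential moment of large order, and
we find the critical order for every $G$ up to absolute constants. As an
application, in dimension one the coefficient $e^{\nu w}$ forces an actuator
of given measure to consist of a number of intervals of order $\nu$.
\end{abstract}

\section{Introduction}

Null controllability of a stochastic heat equation by one control in the
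drift is well understood when the noise coefficient is bounded and
independent of the space variable. It was proved by L\"u \cite{Lu} for open
control regions. Building on \cite{AEWZ,PW}, Yang and Zhong \cite{YZ} gave a
direct proof of the observability inequality for measurable regions and
applied it to the optimal location of the actuator. Space-dependent
coefficients can be handled with two controls \cite{TZ}. With one control
there is a positive result for an analytic coefficient \cite{LW} and a
counterexample for a smooth one \cite{HL}. As far as we know, all this
literature assumes that the coefficient is bounded. This excludes the
simplest random intensities, such as the Gaussian $a=w$ and the lognormal
$a=e^{\nu w}$.

The purpose of this paper is to find how much of that assumption is needed
in \cite{YZ}. The lognormal coefficient turns out to be critical. For every
$\nu>0$ it makes the second moment of the uncontrolled solution explode at
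once, a phenomenon known from stochastic volatility models \cite{AP,LM}. We
show that a localized control can prevent the explosion, and steer the state
to zero, when $\nu$ is small. We also show that it cannot do so when some
point is farther than $1/\nu$ from the actuator. Thus the location of the
actuator, which for bounded noise affects only the cost, now decides whether
the system is controllable.

Several of our tools are standard. Dividing the state by a stochastic
exponential is classical; see \cite{Barbu} for its use in control.
Shrinking control intervals go back to \cite{LR}, and the telescoping
argument in Lemma \ref{lem:tel} is that of \cite{Miller10}. Lower bounds
from the Gaussian decay of the heat kernel are due to \cite{FZ,Miller04};
see \cite{BHT} for weighted inequalities. Girsanov's theorem is the usual
way to detect moment explosions \cite{AP,LM}. The new ingredients are a
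control that is restarted at stopping times, and a change of measure whose
cost matches the Gaussian decay at all time scales simultaneously.

We now fix the notation. Let $T>0$, let $D\subset\R^d$ be a bounded domain
with $C^2$ boundary, and let $G\subseteq D$ be measurable. The inner products
of $L^2(D)$ and $L^2(G)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_G$, with
norms $\|\cdot\|$ and $\|\cdot\|_G$. Let $A=\Delta$ with the Dirichlet
condition, and $S(t)=e^{tA}$. Let $w$ be a scalar Wiener process with
augmented natural filtration $\{\cF_t\}$, and put
$w^*(t)=\max_{s\le t}|w(s)|$. The spaces $L^2_\cF(0,T;L^2(D))$ and
$L^2_\cF(\Omega;C([0,T];L^2(D)))$ of adapted processes have their usual
meaning.

The coefficient $a$ is a real progressively measurable process with
$\int_0^Ta^2dt<\infty$ a.s. We write $\|a\|_\infty$ for the random variable
$\operatorname{ess\,sup}_{t\in[0,T]}|a(t)|$. For $y_0\in L^2(D)$ consider
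\begin{equation}\label{eq:main}
dy=Ay\,dt+\chi_Gu\,dt+a(t)y\,dw(t),\qquad y(0)=y_0 .
\end{equation}
By It\^o's formula, its unique weak solution with continuous paths is
$y=\rho Y$, where
\begin{equation}\label{eq:rescale}
\rho(t)=e^{\int_0^ta\,dw-\frac12\int_0^ta^2ds},\qquad
Y'=AY+\chi_Gv,\quad Y(0)=y_0,\quad v=u/\rho .
\end{equation}
We call \eqref{eq:main} \emph{mean-square null controllable} if for every
$y_0$ there is $u\in L^2_\cF(0,T;L^2(D))$ such that
$y\in L^2_\cF(\Omega;C([0,T];L^2(D)))$ and $y(T)=0$ a.s. The integrability
of $y$ is automatic for bounded $a$. The adjoint equation is
\begin{equation}\label{eq:adjoint}
dz=-Az\,dt-a(t)Z\,dt+Z\,dw(t).
\end{equation}
By a solution we mean a pair
$(z,Z)\in L^2_\cF(\Omega;C([0,T];L^2(D)))\times L^2_\cF(0,T;L^2(D))$ that
satisfies \eqref{eq:adjoint} when tested against each eigenfunction of $A$.

Two numbers attached to $G$ enter the results. For $|G|>0$, let $C_G(h)$ be
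the least constant such that
$\|S(h)f\|^2\le C_G(h)\int_0^h\|S(t)f\|_G^2dt$ for all $f\in L^2(D)$. Set
\[
K=K(G)=\limsup_{h\to0}h\log C_G(h),\qquad
\ell=\ell(G)=\sup_{x\in D}\dist(x,G).
\]
One has $\ell^2/2\le K<\infty$; see Section \ref{sec:positive} and the
Appendix.

Our first theorem extends the main results of \cite{YZ}, for the time set
$E=[0,T]$, to unbounded coefficients.

\begin{theorem}\label{thm:positive}
Let $|G|>0$, and assume one of the following conditions.
\begin{itemize}
\item[(H1)] $|a(t)|\le Me^{\nu w^*(t)}$ for some constants $M,\nu>0$ with
$e^2\nu^2K<2$.
\item[(H2)] $\E\exp(c\|a\|_\infty)<\infty$ for some $c>28\sqrt K$.
\end{itemize}
Then there is $C>0$ such that for every $y_0\in L^2(D)$ some progressively
measurable control gives $y(T)=0$ a.s. and
\begin{equation}\label{eq:cost}
\E\sup_{t\le T}\big(\|y(t)\|^2+\|u(t)\|^2\big)\le C\|y_0\|^2 .
\end{equation}
Moreover, every solution of \eqref{eq:adjoint} satisfies
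\begin{equation}\label{eq:obs}
\|z(0)\|^2\le C\,\E\Big(\int_0^T\|z\|_G\,dt\Big)^2
\le C\Big(\int_0^T\big(\E\|z\|_G^2\big)^{1/2}dt\Big)^2 .
\end{equation}
\end{theorem}

The next theorem is our main obstruction. It imposes no terminal condition.

\begin{theorem}\label{thm:lognormal}
Suppose that $me^{\nu w(t)}\le a(t)\le F(w^*(t))$ for some constants
$m,\nu>0$ and some nondecreasing function $F:[0,\infty)\to(0,\infty)$. Let
$y$ solve \eqref{eq:main}, with
\[
\E\int_0^T\big(\|y\|^2+\|u\|^2\big)dt<\infty .
\]
Then almost surely, for all $t\in[0,T]$, the function $y(t)$ vanishes on
every connected component of $D\setminus\overline G$ that contains a point
$x$ with $\dist(x,G)>1/\nu$. In particular, \eqref{eq:main} is not
mean-square null controllable if $\nu\ell>1$.
\end{theorem}

For example, let $a=\exp(|w|^p)$. If $0<p<1$, then \eqref{eq:main} is
mean-square null controllable from every set of positive measure. If $p>1$,
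it is not mean-square null controllable from any set that misses a ball in
$D$.

Theorem \ref{thm:lognormal} allows $G=\emptyset$, with
$\dist(x,\emptyset)=\infty$. It then says that for $a=e^{\nu w}$ a nonzero
uncontrolled solution is not square integrable on any interval $(0,t_0)$.
This is why \eqref{eq:cost} cannot hold for the general measurable time sets
$E$ of \cite{YZ}.

The third theorem shows that neither (H1) nor (H2) can be improved beyond
its constant, even for the observability inequality alone, and even if
nothing is required of $y$ before time $T$.

\begin{theorem}\label{thm:jump}
Let $|G|>0$.
\begin{itemize}
\item[(i)] If $c>0$ and $10c^2<K$, there is a coefficient $a$ with
$\E\exp(c\|a\|_\infty)<\infty$ that has property {\rm(P)} below.
\item[(ii)] If $\nu\ell>1$, there is a coefficient $a$ with
$0\le a(t)\le e^{\nu w^*(t)}$ that has property {\rm(P)} below.
\item[(P)] The paths of $a$ are step functions with at most one jump. There
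are solutions of \eqref{eq:adjoint} with $\inf_n\|z_n(0)\|>0$ and
$\E\int_0^T\|z_n\|_G^2dt\to0$. There is $y_0\in L^2(D)$ such that no
$u\in L^2_\cF(0,T;L^2(D))$ gives $y(T)=0$ a.s.
\end{itemize}
\end{theorem}

Let $c_*(G)$ be the infimum of those $c>0$ for which
$\E\exp(c\|a\|_\infty)<\infty$ implies mean-square null controllability.
Let $\nu_*(G)$ be the supremum of those $\nu>0$ for which any bound
$|a|\le Me^{\nu w^*}$ implies it. The theorems give, with $1/0=\infty$,
\begin{equation}\label{eq:critical}
\sqrt{K/10}\le c_*(G)\le28\sqrt K,\qquad
\frac{\sqrt2}{e\sqrt K}\le\nu_*(G)\le\frac1\ell .
\end{equation}
So $c_*$ is determined up to absolute constants for every $G$, and
$0<\nu_*<\infty$ whenever $G$ is not dense. The two bounds for $\nu_*$ are
comparable when $K$ is comparable to $\ell^2$, as happens for finite unions
of intervals. We do not determine the exact value of $\nu_*$.

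The plan is the following. Theorem \ref{thm:positive} is proved in Section
\ref{sec:positive}. Section \ref{subsec:lognormal} contains the proof of
Theorem \ref{thm:lognormal}, and Sections
\ref{subsec:jump}--\ref{subsec:growth} that of Theorem \ref{thm:jump}.
Section \ref{sec:actuator} applies the results to the location of the
actuator. Two classical estimates are recalled in the Appendix.

\section{Observability and Null Controllability with Unbounded Noise}
\label{sec:positive}

Let $(\lambda_j,e_j)$ be the eigenpairs of $-A$, with $\{e_j\}$ orthonormal,
and let $\cE_\lambda$ be the projection onto the span of the $e_j$ with
$\lambda_j\le\lambda$. On finite sums of eigenfunctions, $S(t)$ is defined
for all real $t$. Throughout this section $|G|>0$.

We need the spectral inequality of \cite[Theorem 5]{AEWZ}, which is also
\cite[Lemma 2.1]{YZ}. It is stated there for subsets of a ball $B_R(x_0)$
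with $B_{4R}(x_0)\subseteq D$. Applying it to the part of $G$ near a density
point gives the following form.

\begin{lemma}\label{lem:spectral}
There is $N>0$ such that
$\|\cE_\lambda f\|^2\le Ne^{N\sqrt\lambda}\|\cE_\lambda f\|_G^2$ for all
$f\in L^2(D)$ and $\lambda>0$.
\end{lemma}

\begin{lemma}\label{lem:tel}
Let $b>0$. Suppose that for all sufficiently large $\Lambda$ and all $f$ in
the range of $\cE_{\Lambda^2/4}$,
\begin{equation}\label{eq:weighted}
\|f\|^2\le e^{b\Lambda}\int_0^Te^{-\Lambda^2t}\|S(-t)f\|_G^2\,dt .
\end{equation}
Then $K\le10b^2$.
\end{lemma}

\begin{proof}
Put $\lambda=\Lambda^2/4$ and $h=5b/\Lambda$, with $\Lambda$ large. For
$g\in L^2(D)$ let $f=S(h)\cE_\lambda g$. Then
$\|S(h)g\|^2\le\|f\|^2+e^{-2\lambda h}\|g\|^2$, and for $t\in(0,T)$,
\[
\|S(-t)f\|_G^2\le2\chi_{(0,h)}(t)\|S(h-t)g\|_G^2
+2e^{2\lambda(t-h)}\|g\|^2 .
\]
Inserting this in \eqref{eq:weighted} gives
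\[
e^{-b\Lambda}\|S(h)g\|^2\le2\int_0^h\|S(t)g\|_G^2dt
+(1+4\Lambda^{-2})e^{-\Lambda^2h/2}\|g\|^2 .
\]
Since $\Lambda^2h/2=5b\Lambda/2$, the last coefficient is at most
$e^{-2b\Lambda}$ for large $\Lambda$. Replace $(\Lambda,h,g)$ by
$(2^j\Lambda,h_j,S(h_j)g)$, where $h_j=2^{-j}h$. We get
\[
e^{-2^jb\Lambda}\|S(2h_j)g\|^2-e^{-2^{j+1}b\Lambda}\|S(h_j)g\|^2
\le2\int_{h_j}^{2h_j}\|S(t)g\|_G^2dt .
\]
Summing over $j\ge0$ yields $C_G(2h)\le2e^{b\Lambda}=2e^{10b^2/(2h)}$ for all
small $h$.
\end{proof}

Since $\|f\|\le\|S(-t)f\|$ for $t\ge0$, Lemma \ref{lem:spectral} implies
\eqref{eq:weighted} with $b=N$. Hence $K<\infty$. Next we check that
deterministic controls can be taken bounded in time without changing the
exponent $K$.

\begin{lemma}\label{lem:det}
Let $K'>K$. There is $h_*>0$ such that for each $h\in(0,h_*]$ there is a
bounded linear map $U_h:L^2(D)\to C([0,h];L^2(D))$ with the following
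property. The solution of $Y'=AY+\chi_GU_hf$, $Y(0)=f$, satisfies $Y(h)=0$
and
\[
\|Y(t)\|^2+\|(U_hf)(t)\|^2\le e^{K'/h}\|f\|^2,\qquad0\le t\le h .
\]
\end{lemma}

\begin{proof}
Let $\delta=h^2$ and $h'=h-\delta$. By the usual duality, the minimal norm
control $v_g$ that steers $g$ to zero in time $h'$ is linear in $g$, and
$\int_0^{h'}\|v_g\|^2dt\le C_G(h')\|g\|^2$. Extend $v_g$ by zero and define
\[
g=\sum_j\frac{\delta\lambda_j}{e^{\delta\lambda_j}-1}(f,e_j)e_j,\qquad
(U_hf)(t)=\frac1\delta\int_0^\delta v_g(t-s)\,ds .
\]
Then $\|g\|\le\|f\|$, and
\[
\int_0^hS(h-t)\chi_G(U_hf)(t)\,dt
=-\frac1\delta\int_0^\delta S(s)S(h')g\,ds=-S(h)f .
\]
So $Y(h)=0$. Also $\|(U_hf)(t)\|^2\le h^{-2}C_G(h')\|f\|^2$ and
$\|Y(t)\|\le\|f\|+h\max\|U_hf\|$. The estimate follows for small $h$ from
the definition of $K$.
\end{proof}

The control for \eqref{eq:main} is built in stages. Each stage tries to
bring $Y$ to zero in a prescribed time. If the noise grows before this is
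done, the attempt is abandoned and a faster one begins.

\begin{proposition}\label{prop:restart}
Let $K'>K$ and $p>1$. Let $h_k\in(0,h_*]$, $k\ge0$, satisfy
$\sum_kh_k\le T$. Let $0=\tau_0\le\tau_1\le\cdots\le\infty$ be stopping
times, and let $\Lambda_k$ be constants with $|a|\le\Lambda_k$ a.e. on
$(\tau_k,\tau_{k+1})\cap[0,T]$. Put
\[
B_k=\bigcap_{j<k}\{\tau_{j+1}<\tau_j+h_j\},\qquad
H_k=\sum_{j\le k}\frac1{h_j},\qquad V_k=\sum_{j\le k}\Lambda_j^2h_j,
\]
with $B_0=\Omega$, and suppose that
\begin{equation}\label{eq:series}
\Sigma:=\sum_{k\ge0}\bP(B_k)^{1-1/p}\exp\big(K'H_k+(2p-1)V_k\big)<\infty .
\end{equation}
Then for every $y_0$ there is a progressively measurable control with
$y(T)=0$ a.s. that satisfies \eqref{eq:cost} with $C=4\Sigma$.
\end{proposition}

\begin{proof}
Note that $B_k\in\cF_{\tau_k}$. Let
$\sigma_k=\tau_{k+1}\wedge(\tau_k+h_k)$. On $B_k$ we have $\sigma_k\le T$,
and we define inductively
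\[
v(t)=\big(U_{h_k}Y(\tau_k)\big)(t-\tau_k),\qquad\tau_k\le t<\sigma_k .
\]
Put $v=0$ at all other times, and $u=\rho v$. These processes are
progressively measurable. On $B_k\setminus B_{k+1}$ the $k$th stage is
completed, so $Y=0$ from time $\sigma_k$ on. Since $\bP(B_k)\to0$ by
\eqref{eq:series}, we have $y(T)=0$ a.s.

Applying Lemma \ref{lem:det} to the stages $0,\dots,k$ gives, on $B_k$,
\[
\|Y(t)\|^2+\|v(t)\|^2\le e^{K'H_k}\|y_0\|^2,\qquad\tau_k\le t<\sigma_k .
\]
Therefore
\begin{equation}\label{eq:sum}
\E\sup_{t\le T}\big(\|y\|^2+\|u\|^2\big)
\le\|y_0\|^2\sum_ke^{K'H_k}\,
\E\Big[\chi_{B_k}\sup_{t\le\sigma_k}\rho(t)^2\Big].
\end{equation}
Let $\eta_k=T\wedge\inf\{t:\int_0^ta^2ds>V_k\}$. On $B_k$ we have
$\int_0^{\sigma_k}a^2ds\le V_k$, so $\sigma_k\le\eta_k$. The process
$\rho(\cdot\wedge\eta_k)$ is a martingale, and $\rho^{2p}$ is the product of
$\exp((2p^2-p)\int_0^ta^2ds)$ and the stochastic exponential of
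$2p\int_0^ta\,dw$. Doob's inequality thus gives
\[
\Big(\E\sup_{t\le\eta_k}\rho(t)^{2p}\Big)^{1/p}\le4e^{(2p-1)V_k}.
\]
The conclusion follows from \eqref{eq:sum} and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Assume (H1). Choose $K'>K$ and $p>1$ with $e^2K'<2(1-1/p)\nu^{-2}$. Then
choose $h\le\min\{h_*,T/2\}$ so small that $K''=K'+(2p-1)M^2e^4h^2$ still
satisfies
\begin{equation}\label{eq:margin}
e^2K''<2(1-1/p)\nu^{-2}.
\end{equation}
Take
\[
\tau_k=\inf\{t:|w(t)|=2k/\nu\},\qquad\Lambda_k=Me^{2k+2},\qquad
h_k=he^{-2k}.
\]
Then $V_k=M^2e^4h^2H_k$ and $H_k=h^{-1}+e^2H_{k-1}$, where $H_{-1}=0$. By
the strong Markov property and \eqref{eq:tail},
\[
\bP(\tau_{j+1}<\tau_j+h_j\mid\cF_{\tau_j})\le2\exp\big(-2/(\nu^2h_j)\big).
\]
Hence $\bP(B_k)\le2^k\exp(-2\nu^{-2}H_{k-1})$, and the $k$th term of
\eqref{eq:series} is at most
\[
2^ke^{K''/h}\exp\Big(-\big[2(1-1/p)\nu^{-2}-e^2K''\big]H_{k-1}\Big).
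\]
Since $H_k$ grows geometrically, the series converges by \eqref{eq:margin}.

Assume (H2). Since $16\sqrt3<28$, we can choose $K'>K$ with
$16\sqrt{3K'}<c$. Take $p=2$, $\delta=\sqrt{K'/3}$ and
\[
\Lambda_k=2^k\Lambda,\qquad h_k=\delta/\Lambda_k,\qquad
\tau_{k+1}=\inf\Big\{t\le T:\int_0^t\chi_{\{|a|>\Lambda_k\}}ds>0\Big\}.
\]
Here $\inf\emptyset=\infty$, and $\Lambda$ is so large that
$h_0\le\min\{h_*,T/2\}$. We have $H_k\le2\Lambda_k/\delta$ and
$V_k\le2\delta\Lambda_k$. For $k\ge1$,
\[
\bP(B_k)\le\bP(\|a\|_\infty>\Lambda_k/2)
\le e^{-c\Lambda_k/2}\,\E e^{c\|a\|_\infty}.
\]
The $k$th term of \eqref{eq:series} is therefore at most a constant times
$\exp\big((4\sqrt{3K'}-c/4)\Lambda_k\big)$, and the series converges.

In both cases Proposition \ref{prop:restart} gives \eqref{eq:cost}. Now let
$(z,Z)$ solve \eqref{eq:adjoint}, and let $(y,u)$ be the pair just
constructed for the deterministic datum $y_0=z(0)$. By It\^o's formula,
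\[
\sum_{j\le n}\Big[(y(t),e_j)(z(t),e_j)
-\int_0^t(\chi_Gu,e_j)(z,e_j)\,ds\Big]
\]
is a local martingale. It is dominated by the integrable random variable
$(\sup\|y\|+T\sup\|u\|)\sup\|z\|$, so it is a martingale. Letting
$n\to\infty$ and using $y(T)=0$ and \eqref{eq:cost}, we obtain
\[
\|z(0)\|^2=-\E\int_0^T(u,z)_G\,dt
\le C^{1/2}\|z(0)\|\Big(\E\Big(\int_0^T\|z\|_G\,dt\Big)^2\Big)^{1/2}.
\]
This is the first inequality in \eqref{eq:obs}. The second is Minkowski's
inequality.
\end{proof}

\section{Obstructions to Observability and Null Controllability}

For $r>0$ put $D_r=\{x\in D:\dist(x,G)>r\}$. In Sections
\ref{subsec:lognormal} and \ref{subsec:growth} we are given $r>1/\nu$, and
we fix $\theta$, $\kappa>0$, $\gamma$ and $L$ such that
\begin{equation}\label{eq:parameters}
\frac1\nu<\theta<r,\qquad
\gamma=\Big(\frac12+\kappa\Big)\theta^2<\frac{r^2}2,\qquad
e^{-2\kappa L}=\frac14 .
\end{equation}

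The idea is to give $w$ the drift $\theta/(h-t)$. Up to time $t$ this costs
a factor of about $e^{-\theta^2/(2(h-t))}$ in probability. A control applied
at time $t$ influences $D_r$ at time $h$ only through the smaller factor
$e^{-r^2/(2(h-t))}$. Meanwhile $e^{\nu w}$ grows like $(h-t)^{-\nu\theta}$,
and since $\nu\theta>1$ the noise eventually repays the loss of probability.

\subsection{The lognormal coefficient}\label{subsec:lognormal}

\begin{proof}[Proof of Theorem \ref{thm:lognormal}]
\emph{Step 1: reduction.} It suffices to prove that $(y(t_0),\phi)=0$ a.s.
whenever $r>1/\nu$, $t_0\in[0,T)$, and $\phi\in L^2(D)$ is a unit vector
vanishing outside $D_r$. Indeed, by separability and continuity it then
follows that a.s. $Y(t)=0$ on the open set $D_{1/\nu}$ for all $t$. The
function $Y$ solves the heat equation in $(0,T)\times(D\setminus\overline G)$
and is therefore analytic in $x$ there. So it vanishes on each component of
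$D\setminus\overline G$ that meets $D_{1/\nu}$, and by continuity it does so
also at $t=0$ and $t=T$.

Suppose that $\bP((y(t_0),\phi)\ne0)>0$. For some $\delta>0$ the event
\[
\{|(y(t_0),\phi)|\ge3\delta,\ \|y(t_0)\|\le1/\delta,\ w^*(t_0)\le1/\delta\}
\in\cF_{t_0}
\]
has positive probability. We condition on it, move the origin of time to
$t_0$, and replace $w$ by $w(t_0+\cdot)-w(t_0)$. The hypotheses persist with
new $m$, $F$ and $T$. The filtration need no longer be generated by $w$, but
we shall not use this. So we may assume that $t_0=0$, that $y_0$ is
$\cF_0$-measurable, and that
\[
|(y_0,\phi)|\ge3\delta,\qquad\|y_0\|\le1/\delta,\qquad
\E\int_0^T\big(\|y\|^2+\|u\|^2\big)dt\le J
\]
for some constant $J>0$. Fix $h<\min\{T,1/4\}$ so small that
\begin{equation}\label{eq:h}
\|S(h)\phi-\phi\|\le\delta^2,\qquad4Je^Lh\le\delta^2 .
\end{equation}

\emph{Step 2: change of measure.} Let $0<\e<h/3$ and $R>1$; they will be
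chosen in Step 4. Put
\[
\mu(t)=\frac\theta{h-t},\qquad X(t)=\int_0^ta^2ds,\qquad
\sigma=(h-\e)\wedge\inf\{t:|w(t)|=R\}.
\]
The process $2a+\mu$ is bounded on $[0,\sigma]$. Hence
\[
\cM(t)=\exp\Big(\int_0^{t\wedge\sigma}(2a+\mu)\,dw
-\frac12\int_0^{t\wedge\sigma}(2a+\mu)^2ds\Big)
\]
is a martingale. By Girsanov's theorem,
$\tw(t)=w(t)-\int_0^{t\wedge\sigma}(2a+\mu)ds$ is a Wiener process under the
equivalent measure $d\bQ=\cM(T)\,d\bP$. For $t\le\sigma$ a direct
computation gives
\begin{equation}\label{eq:W}
W(t):=\frac{\rho(t)^2}{\cM(t)}
=\exp\Big(X(t)-\int_0^t\mu\,d\tw-\frac12\int_0^t\mu^2ds\Big).
\end{equation}
Since $y=\rho Y$ and $u=\rho v$,
\[
\E^{\bQ}\int_0^\sigma W\big(\|Y\|^2+\|v\|^2\big)dt
=\E\int_0^\sigma\big(\|y\|^2+\|u\|^2\big)dt\le J .
\]
By the inequalities of Markov and Doob and by \eqref{eq:expmart}, each of
the following three events has $\bQ$-probability at least $3/4$:
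\begin{gather*}
\int_0^\sigma W\big(\|Y\|^2+\|v\|^2\big)dt\le4J,\qquad\quad
\max_{t\le h}|\tw(t)|\le1,\\
\int_0^t\mu\,d\tw\le L+\kappa\int_0^t\mu^2ds\quad\text{for all }t\le h-\e .
\end{gather*}
From now on we fix a sample point in their intersection, outside the null
set where the preceding identities may fail. As
$\int_0^t\mu^2ds\le\theta^2/(h-t)$, formula \eqref{eq:W} yields
\begin{equation}\label{eq:path}
\int_0^\sigma e^{X(t)-\gamma/(h-t)}\big(\|Y\|^2+\|v\|^2\big)dt\le4Je^L .
\end{equation}

\emph{Step 3: the control cannot make $Y$ small.} For $t\le\sigma$,
\[
(Y(t),S(h-t)\phi)=(y_0,S(h)\phi)+\int_0^t(v(s),S(h-s)\phi)_G\,ds .
\]
By \eqref{eq:h}, the first term on the right has modulus at least $2\delta$.
By \eqref{eq:path}, \eqref{eq:gaffney} and the Cauchy--Schwarz inequality,
the square of the second term is at most
\[
4Je^L\int_0^he^{(\gamma-r^2/2)/s}ds\le4Je^Lh\le\delta^2 .
\]
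Therefore $\|Y(t)\|\ge\delta$ on $[0,\sigma]$. Returning to \eqref{eq:path},
we find
\begin{equation}\label{eq:upper}
\int_0^\sigma e^{X(t)}dt\le4J\delta^{-2}e^{L+\gamma/\e}.
\end{equation}

\emph{Step 4: the noise violates \eqref{eq:upper}.} For $t\le\sigma$,
\begin{equation}\label{eq:w}
w(t)=\tw(t)+2\int_0^ta\,ds+\theta\log\frac h{h-t}.
\end{equation}
Since $a\ge0$, it follows that $w(t)\ge-1$ and
$a(t)\ge me^{-\nu}\big(h/(h-t)\big)^{\nu\theta}$.

Suppose first that $\sigma=h-\e$. Integrating $a^2$ over $[h-3\e,h-2\e]$
gives $X(t)\ge c_0\e^{1-2\nu\theta}$ on $[h-2\e,h-\e]$, where
$c_0=m^2e^{-2\nu}(h/3)^{2\nu\theta}$. The left side of \eqref{eq:upper} is
then at least $\e\exp(c_0\e^{1-2\nu\theta})$. Because $2\nu\theta-1>1$, we
can fix $\e$, independently of $R$, so that this contradicts
\eqref{eq:upper}.

Suppose next that $\sigma<h-\e$. Then $w(\sigma)=R$, and \eqref{eq:w} gives
\[
2\int_0^\sigma a\,dt\ge R-1-\theta\log(h/\e).
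\]
On the other hand, since $X'=a^2$,
\[
\Big(\int_0^\sigma a\,dt\Big)^2
\le\int_0^\sigma a^2e^{-X}dt\int_0^\sigma e^Xdt\le\int_0^\sigma e^Xdt .
\]
This contradicts \eqref{eq:upper} if $R$ is large enough. With $\e$ and $R$
chosen in this order both cases are impossible, and the theorem is proved.
\end{proof}

\begin{remark}
The process $a=e^{-\nu w}$ has the same law as $e^{\nu w}$. For it,
It\^o's formula gives
\[
\log\rho(t)=\frac{1-a(t)}\nu+\frac12\int_0^t(\nu a-a^2)\,ds
\le\frac1\nu+\frac{\nu^2T}8 .
\]
Taking $u=\rho v$ with a deterministic null control $v$, we see that
\eqref{eq:main} is then mean-square null controllable for every $\nu$ and
every $G$ of positive measure. So no condition on the law of $a$ alone can
be both necessary and sufficient.
\end{remark}

\subsection{Coefficients with one jump}\label{subsec:jump}

Both examples in Theorem \ref{thm:jump} have the form
\begin{equation}\label{eq:jump}
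a(t)=\sum_n\Lambda_n\chi_{B_n}\chi_{[t_n,T]}(t),
\end{equation}
where $\Lambda_n>0$ and $t_n\in(0,T)$ are constants and the events
$B_n\in\cF_{t_n}$ are pairwise disjoint. For such coefficients there are
explicit adjoint solutions.

\begin{lemma}\label{lem:explicit}
Let $a$ be given by \eqref{eq:jump}, and fix $n$. Let $\Theta\ge0$ be a
bounded $\cF_{t_n}$-measurable random variable that vanishes outside $B_n$,
and let $f$ be a finite sum of eigenfunctions. Then \eqref{eq:adjoint} has a
solution with $z(0)=(\E\Theta)f$ and
\begin{equation}\label{eq:explicit}
\E\|z(t)\|_G^2=\E\big[\E(\Theta\mid\cF_t)^2\big]\,
e^{-\Lambda_n^2(t-t_n)^+}\|S(-t)f\|_G^2 .
\end{equation}
Moreover, if $u\in L^2_\cF(0,T;L^2(D))$ gives $y(T)=0$ a.s., then
\begin{equation}\label{eq:pairing}
|(y_0,z(0))|\le\E\int_0^T|(u,z)_G|\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Define a continuous nonnegative martingale by $\xi(t)=\E(\Theta\mid\cF_t)$
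for $t\le t_n$, and by
\[
\xi(t)=\Theta\exp\big(2\Lambda_n(w(t)-w(t_n))-2\Lambda_n^2(t-t_n)\big)
\]
for $t\ge t_n$. Write $d\xi=\xi_1dw$, and put $g=\xi/\rho$ and
$g_1=\xi_1/\rho-ag$. It\^o's formula gives $dg=-ag_1dt+g_1dw$. Hence
$z=gS(-t)f$ and $Z=g_1S(-t)f$ satisfy \eqref{eq:adjoint}.

Let $t<t_n$. The event $\bigcup_{t_j\le t}B_j$ belongs to $\cF_t$ and is
disjoint from $B_n$, so $\xi(t)=0$ on it. Outside this event $\rho(t)=1$.
Thus $g=\xi$ on $[0,t_n]$, and there $g$ is a bounded martingale. For
$t\ge t_n$,
\[
g(t)=\Theta\exp\big(\Lambda_n(w(t)-w(t_n))-\tfrac32\Lambda_n^2(t-t_n)\big),
\qquad g_1=\Lambda_ng .
\]
These formulas give the required integrability of $(z,Z)$, and
\eqref{eq:explicit}.

If $y(T)=0$, then pairing $Y$ with $S(-t)f$ gives
\[
|(y_0,f)|\le\int_0^T\rho^{-1}|(u,S(-t)f)_G|\,dt\qquad\text{a.s.}
\]
Multiply by $\xi(T)$ and take expectations. By Tonelli's theorem and the
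martingale property, $\xi(T)$ may be replaced by $\xi(t)$ inside the
integral. This gives \eqref{eq:pairing}.
\end{proof}

To prove (P), it is now enough to find solutions $z_n$ of this kind with
\begin{equation}\label{eq:goal}
\inf_n\|z_n(0)\|>0,\qquad\omega_n^2:=\E\int_0^T\|z_n\|_G^2\,dt\to0 .
\end{equation}
Indeed, by the uniform boundedness principle there is then $y_0$ for which
$(y_0,z_n(0))/(\omega_n+1/n)$ is unbounded. By \eqref{eq:pairing}, no square
integrable control steers this $y_0$ to zero.

\subsection{Sharpness of the moment condition}

\begin{proof}[Proof of Theorem \ref{thm:jump}{\rm(i)}]
Choose $c<c'<b$ with $10b^2<K$. By Lemma \ref{lem:tel}, there are
$\Lambda_n\uparrow\infty$ and finite sums of eigenfunctions $f_n$ with
$\|f_n\|=1$ and
\[
\int_0^Te^{-\Lambda_n^2t}\|S(-t)f_n\|_G^2\,dt<e^{-b\Lambda_n}.
\]
Passing to a subsequence, we may assume that $\Lambda_n$ is strictly
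increasing, $\Lambda_n\ge n$, $\sum_ne^{-c'\Lambda_n}\le1/2$, and
$t_n:=\Lambda_n^{-2}<T$.

Let $B_n^0$ be an event of probability $e^{-c'\Lambda_n}$ that depends only
on $w(t_n)-w(t_{n+1})$. Put $B_n=B_n^0\setminus\bigcup_{j>n}B_j^0$. These
events are disjoint, $B_n\in\cF_{t_n}$, and by independence
\[
\tfrac12e^{-c'\Lambda_n}\le\bP(B_n)\le e^{-c'\Lambda_n}.
\]
The coefficient \eqref{eq:jump} therefore satisfies
$\E e^{c\|a\|_\infty}\le1+\sum_ne^{(c-c')\Lambda_n}<\infty$.

Apply Lemma \ref{lem:explicit} with $f=f_n$ and
$\Theta=\chi_{B_n}/\bP(B_n)$. Then $\|z_n(0)\|=1$. Since
$\E\Theta^2\le2e^{c'\Lambda_n}$ and $\Lambda_n^2t_n=1$, formula
\eqref{eq:explicit} gives $\omega_n^2\le2e^{1+(c'-b)\Lambda_n}\to0$. This is
\eqref{eq:goal}.
\end{proof}

\subsection{Sharpness of the growth condition}\label{subsec:growth}

\begin{proof}[Proof of Theorem \ref{thm:jump}{\rm(ii)}]
Choose $r\in(1/\nu,\ell)$, the parameters \eqref{eq:parameters}, and a unit
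vector $\phi$ vanishing outside $D_r$. Choose $q>1$ with $(q-1)\nu\theta>q$.
All indices $n$ below are at least some large $n_0$. Put
\[
h_n=2^{-n},\qquad\e_n=h_n^q,\qquad t_n=h_n-\e_n,\qquad
\Lambda_n=\frac r{\sqrt2\,\e_n},
\]
so that $h_{n+1}<t_n<T$. Let $\mu_n(t)=\theta/(h_n-t)$ on $[h_{n+1},t_n]$,
and $\mu_n=0$ elsewhere. Let $\cM_n$ be the stochastic exponential of
$\int\mu_n\,dw$, and $d\bQ_n=\cM_n(t_n)\,d\bP$. Then
$\tw_n(t)=w(t)-\int_0^t\mu_nds$ is a Wiener process under $\bQ_n$. Define
\[
B_n^0=\Big\{|\tw_n(t_n)|\le1,\ \
\int_0^t\mu_n\,d\tw_n\le L+\kappa\int_0^t\mu_n^2ds\ \text{ for }t\le t_n\Big\}
\]
and $B_n=B_n^0\setminus\bigcup_{j>n}B_j^0$. The $B_n$ are disjoint and
$B_n\in\cF_{t_n}$. Let $a$ be given by \eqref{eq:jump}.

On $B_n^0$ we have $w(t_n)\ge\theta\log(h_n^{1-q}/2)-1$. By the choice of
$q$, this implies $e^{\nu w(t_n)}\ge\Lambda_n$ and $w(t_n)\ge1$ when $n_0$
is large. The first inequality shows that $0\le a\le e^{\nu w^*}$. The
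second gives $\bP(B_n^0)\le h_n$ by Chebyshev's inequality.

The measures $\bQ_n$ and $\bP$ agree on $\cF_{h_{n+1}}$, which contains
$B_j^0$ for $j>n$. By Chebyshev's inequality and \eqref{eq:expmart},
\[
\bQ_n(B_n)\ge1-h_n-\frac14-\sum_{j>n}h_j\ge\frac12 .
\]
Apply Lemma \ref{lem:explicit} with
\[
\Theta=\cM_n(t_n)\chi_{B_n},\qquad f=S(h_n)\cE_{\Lambda_n^2/2}\,\phi .
\]
Then $\E\Theta\ge1/2$, and $f\to\phi$ as $n\to\infty$. Hence
$\inf_n\|z_n(0)\|>0$ if $n_0$ is large.

On $B_n^0$ and for $t\le t_n$,
\[
\log\cM_n(t)=\int_0^t\mu_n\,d\tw_n+\frac12\int_0^t\mu_n^2ds
\le L+\frac\gamma{h_n-t}.
\]
In particular $\Theta$ is bounded, as the lemma requires. Furthermore
$\E(\Theta\mid\cF_t)\le\cM_n(t)$, and $\E(\Theta\mid\cF_t)$ vanishes on the
$\cF_t$-measurable event where the last bound fails at time $t$. Write
$s=h_n-t$. Since $\E\cM_n(t)=1$, we conclude that
\begin{equation}\label{eq:second}
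\E\big[\E(\Theta\mid\cF_t)^2\big]
\le\exp\Big(L+\frac\gamma{\max\{s,\e_n\}}\Big),\qquad0\le t\le T .
\end{equation}

By \eqref{eq:gaffney}, for $s>0$,
\[
\|S(-t)f\|_G\le e^{-r^2/(4s)}+e^{-\Lambda_n^2s/2}.
\]
The first term is the larger one exactly when $s\ge\e_n$. For $s\le0$ we
have simply $\|S(-t)f\|\le e^{-\Lambda_n^2s/2}$. Note also that
$(t-t_n)^+=(\e_n-s)^+$ and $\Lambda_n^2\e_n=r^2/(2\e_n)$. In all cases,
therefore,
\[
e^{-\Lambda_n^2(t-t_n)^+}\|S(-t)f\|_G^2
\le4\exp\Big(-\frac{r^2}{2\max\{s,\e_n\}}\Big).
\]
Combining this with \eqref{eq:explicit} and \eqref{eq:second}, we obtain
\[
\sup_{t\le T}\E\|z_n(t)\|_G^2
\le4e^L\exp\Big(-\frac{r^2/2-\gamma}{h_n}\Big)\to0 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{An Application to Actuator Location}\label{sec:actuator}

For bounded noise, every set of measure $\alpha|D|$ is an admissible
actuator, with a cost bounded uniformly in the set \cite[Section 3]{YZ}.
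With lognormal noise the actuator must be spread out, and in dimension one
we can say by how much.

We use \cite[Theorems 2.2 and 2.3]{Miller04} for an interval $D$ and a
nonempty open set $G$. They state that the norm $C_G(h)^{1/2}$ of the null
control operator satisfies
$\limsup_{h\to0}h\log C_G(h)^{1/2}\le2L_G^2$, where $L_G$ is the length of
the longest ray, reflected at $\partial D$, that does not meet $G$. On an
interval $L_G\le2\ell$, so $K\le16\ell^2$.

\begin{corollary}
Let $D=(0,1)$, $\alpha\in(0,1)$, $\nu>0$ and $a=e^{\nu w}$. Let $G$ be a
finite union of open intervals with $|G|=\alpha$. Then \eqref{eq:main} is
mean-square null controllable if $\nu\ell\le1/8$, and is not if $\nu\ell>1$.
The least number $n$ of intervals for which some such $G$ gives mean-square
null controllability satisfies
\[
\tfrac12(1-\alpha)\nu\le n\le\lceil4(1-\alpha)\nu\rceil .
\]
\end{corollary}

\begin{proof}
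If $\nu\ell\le1/8$, then $e^2\nu^2K\le e^2/4<2$ and Theorem
\ref{thm:positive} applies. If $\nu\ell>1$, Theorem \ref{thm:lognormal}
applies. The complement of $n$ intervals has at most $n-1$ interior gaps,
each of length at most $2\ell$, and two end gaps, each of length at most
$\ell$. Hence $\ell\ge(1-\alpha)/(2n)$. Equality holds for intervals of
length $\alpha/n$ centered at the points $(j-\frac12)/n$, $1\le j\le n$. The
two bounds on $n$ follow.
\end{proof}

\appendix
\section{Appendix}

The first estimate we use is the Davies--Gaffney inequality \cite{Davies}.
If $\phi\in L^2(D)$ vanishes outside $D_r$, then
\begin{equation}\label{eq:gaffney}
\|S(t)\phi\|_G\le e^{-r^2/(4t)}\|\phi\|,\qquad t>0 .
\end{equation}
To see this, let $k>0$ and $\psi=k(r-\dist(\cdot,G))^+$. Since
$|\nabla\psi|\le k$, integration by parts gives
$\frac d{dt}\|e^\psi S(t)\phi\|^2\le2k^2\|e^\psi S(t)\phi\|^2$. Thus
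$e^{kr}\|S(t)\phi\|_G\le e^{k^2t}\|\phi\|$, and we take $k=r/(2t)$.

For $r<\ell$ and a unit vector $\phi$ as above, \eqref{eq:gaffney} gives
$C_G(h)\ge h^{-1}e^{r^2/(2h)}\|S(h)\phi\|^2$. This proves $K\ge\ell^2/2$, as
in \cite{Miller04}.

The second estimate is the exponential martingale inequality. If
$\mathcal N$ is a continuous local martingale with $\mathcal N(0)=0$, and
$\kappa,L>0$, then
\begin{equation}\label{eq:expmart}
\bP\big(\mathcal N(t)-\kappa\langle\mathcal N\rangle(t)\ge L
\text{ for some }t\big)\le e^{-2\kappa L}.
\end{equation}
This is the maximal inequality for the supermartingale
$\exp(2\kappa\mathcal N-2\kappa^2\langle\mathcal N\rangle)$. Taking
$\mathcal N=\pm w$, $\kappa=b/(2h)$ and $L=b/2$ gives
\begin{equation}\label{eq:tail}
\bP(w^*(h)\ge b)\le2e^{-b^2/(2h)},\qquad b,h>0 .
\end{equation}

\end{document}
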